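\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title[Concavity of the Optimal Dividend Barrier]{Concavity of the Finite-Horizon Dividend Barrier with Capital Injections:\\ Sharp Conditions and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the shape of the optimal barrier in the finite-horizon dividend problem with capital injections of Ferrari and Schuhmann. The surplus is a Brownian motion with drift, the liquidation value is linear, and constant marginal profits and costs are discounted at a continuous rate $r(t)>0$. If the rate is constant, we prove that the barrier is strictly concave in time for all values of the parameters, and we give matching exponential lower and upper bounds on its distance from the stationary barrier. If the rate is nondecreasing and the drift is nonnegative, the barrier is concave for every injection cost if and only if $r^{-1/2}$ is concave. Counterexamples show that neither of these two hypotheses can be dropped, and every positive continuous curve turns out to be a limit of optimal barriers. For a constant rate and a nonnegative drift, the barrier is jointly concave in the horizon and any two of the variance, the inverse rate and the injection cost, but not in all three.
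\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 93E20, 60G40, 35R35, 91G05

\section{Introduction}

In de Finetti's dividend problem \cite{dF} a fund is valued by the expected discounted dividends that it can distribute. If the shareholders must cover every deficit, as suggested by Dickson and Waters \cite{DW}, one obtains the dividend problem with capital injections. For a Brownian surplus and an infinite horizon, it is optimal to pay out whatever exceeds a constant level $b_\infty$ (see Shreve et al.\ \cite{SLG}, L{\o}kka and Zervos \cite{LZ}, and Ferrari \cite{Fe}).

Over a finite horizon $T$ this level becomes a curve $t\mapsto b(t)$, for which no formula is known. The problem without injections was treated by Grandits \cite{Gr} and by De Angelis and Ekstr\"om \cite{DE}. Ferrari and Schuhmann \cite{FS} introduced injections and time-dependent prices. Under a structural assumption, they identified $b$ with the free boundary of an optimal stopping problem with absorption. In their case study a unit of dividends is worth $\eta$, a unit of capital costs $\kappa>\eta$, and the discount rate $r$ is constant. They proved that $b$ is then continuous and nonincreasing, that $b\le b_\infty$ and $b(T)=0$, and that $b$ is monotone in $\kappa$, $\eta$, $r$ and the drift $\mu$. Xu et al.\ \cite{XXZ} recently allowed injections at positive surplus, and obtained continuity and comparative statics results for the intervention boundaries. As far as we know, the curvature of the barrier has not been determined in any of these models.

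Here we ask how far the description of $b$ in \cite{FS} can be sharpened. In the case study we show that $b$ is always strictly concave. We then use concavity to prove that the bound $b\le b_\infty$ can be improved by an amount of order $e^{-\lambda(T-t)}$, and by no more, with an explicit $\lambda$.

The model of \cite{FS} also allows a time-dependent rate, and there concavity has a definite limit. For $\mu\ge0$ and nondecreasing $r$, we prove that
\[
b\text{ is concave for every }\kappa>\eta\quad\Longleftrightarrow\quad r^{-1/2}\text{ is concave}.
\]
This equivalence fails for negative drifts, and it fails for decreasing rates. Sufficiency comes from a lower bound of Brunn--Minkowski type, which compares the barriers of three different problems. The same bound gives second-order comparative statics.

The closest earlier results concern other free boundaries. Convexity was proved by Friedman and Jensen \cite{FJ} for a Stefan problem, and by Ekstr\"om \cite{Ek} and Chen et al.\ \cite{CCJZ} for the American put. Those works treat constant coefficients and follow the level curves of a quotient of derivatives. Our data are discontinuous at the corner $(T,0)$, and we use two other ideas, neither of which requires differentiating the barrier. The first is the crossing argument of Kolmogorov et al.\ \cite{KPP}, in the pathwise form of McKean \cite{McK}. The second is the comparison of a solution with convex combinations of its level sets. Space-time convexity of level sets for the heat equation is due to Borell \cite{Bo}; see also D\'iaz and Kawohl \cite{DK} and Ishige and Salani \cite{IS}. The convexity of a cubic expression in the inverse gradient, which we use in Section \ref{sec:BM}, is a known structure condition for elliptic equations (see Colesanti and Salani \cite{CS}).

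Section \ref{sec:problem} describes the model and Section \ref{sec:main} states the results. The criterion is proved in Section \ref{sec:proof}, the constant rate is treated in Section \ref{sec:case}, and the counterexamples are in Section \ref{sec:examples}. The Appendix contains the proofs of the preliminary facts.

\section{Problem Formulation}\label{sec:problem}

Let $W$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. Throughout, $T>0$, $\mu\in\R$, $\sigma>0$, $\kappa>\eta>0$, and $r:[0,T]\to(0,\infty)$ is continuous. We set
\[
R(t):=\int_0^t r(s)\,ds,\qquad f:=\eta e^{-R},\qquad m:=\kappa e^{-R},\qquad k:=\frac{\kappa}{\eta}-1,
\]
and
\[
Z_s=Z_s(x):=x+\mu s+\sigma W_s,\qquad S(x):=\inf\{s\ge0:Z_s(x)=0\},\qquad \LL:=\tfrac12\sigma^2\partial_{xx}+\mu\partial_x .
\]

A dividend strategy is an adapted, nondecreasing, left-continuous process $D$ with $D_0=0$, whose jumps do not exceed the current surplus. The surplus is $X^D=Z-D+I^D$, where $I^D$ is the least nondecreasing process that keeps $X^D$ nonnegative. The value function is
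\begin{equation}\label{V}
V(t,x):=\sup_D\E\bigg[\int_0^{T-t}f(t+s)\,dD_s-\int_0^{T-t}m(t+s)\,dI^D_s+f(T)X^D_{T-t}\bigg].
\end{equation}
This is an instance of \cite[Remark 2.3]{FS}, and for constant $r$ it is the case study of \cite[Section 5]{FS}. The associated optimal stopping problem is
\begin{equation}\label{u}
u(t,x):=\sup_{\rho\le T-t}\E\Big[f(t+\rho)\one_{\{\rho<S(x)\}}+m(t+S(x))\one_{\{\rho\ge S(x)\}}\Big].
\end{equation}
We work with the normalized value and its free boundary,
\[
w(t,x):=\frac1k\Big(\frac{u(t,x)}{f(t)}-1\Big),\qquad b(t):=\inf\{x>0:w(t,x)=0\}.
\]
Thus $w(t,0)=1$, $w(T,x)=0$ for $x>0$, and $b(T)=0$. We put $w:=1$ for $x<0$. With $\zeta:=S(x)\wedge(T-t)$, definition \eqref{u} gives, for $x\ge 0$,
\begin{gather}
0\le w(t,x)\le\PP(S(x)\le T-t),\label{trivial}\\
1+kw(t,x)\ge\E\Big[e^{R(t)-R(t+\zeta)}\big(1+k\one_{\{S(x)\le T-t\}}\big)\Big].\label{never}
\end{gather}

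The next three statements are proved in the Appendix.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] The function $w$ is continuous on $([0,T]\times\R)\setminus\{(T,0)\}$ and nonincreasing in $x$. If $r$ is nondecreasing, then $w$ is also nonincreasing in $t$.
\item[(ii)] Let $t<T$, $x>0$, and $\rho^\star:=\inf\{s\ge0:w(t+s,Z_s)=0\}\wedge\zeta$. Stopped at $\zeta$, the processes $u(t+s,Z_s)$ and
\[
N_s:=w(t+s,Z_s)-\int_0^s r(t+y)\Big(w(t+y,Z_y)+\frac1k\Big)dy
\]
are bounded continuous supermartingales. Stopped at $\rho^\star$, they are martingales.
\item[(iii)] On $\CC:=\{(t,x):0\le t<T,\ 0<x<b(t)\}$ the function $u$ is smooth, $w_x<0$, and
\begin{equation}\label{pde}
w_t+\LL w=r(t)\Big(w+\frac1k\Big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:comp}
Let $0\le t<t+\delta\le T$ and $\beta>0$. Let $r_-$ and $r_+$ be the minimum and the maximum of $r$ on $[t,t+\delta]$.
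\begin{itemize}
\item[(i)] Suppose that $y\ge0$ and $w\le\varepsilon$ on $[t,t+\delta]\times[y,\infty)$. Then
\[
k\varepsilon\Big(\frac{\sigma^2}{\beta^2}+\frac{2|\mu|}{\beta}+\frac1\delta\Big)\le r_-\quad\Longrightarrow\quad b(t)\le y+\beta .
\]
\item[(ii)] One has
\[
k\Big(\frac{\sigma^2}{\beta^2}-\frac{2|\mu|}{\beta}-\frac1\delta\Big)\ge(1+k)r_+\quad\Longrightarrow\quad b(t)\ge\beta .
\]
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:cont}
The function $b$ is finite and continuous on $[0,T]$, and positive on $[0,T)$. Moreover, $b(T-\delta)\sim\sigma\sqrt{2\delta\log(1/\delta)}$ as $\delta\downarrow0$.
\end{proposition}

We use the following result of Ferrari and Schuhmann \cite[Theorem 3.2 and Corollary 4.7]{FS}. Suppose that the continuation region of \eqref{u} is $\{0<x<b(t)\}$ for a continuous $b:[0,T)\to(0,\infty)$, and that stopping at $b$ is optimal. Then $V_x=u$, reflection of the surplus at $b$ is optimal in \eqref{V}, and
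\begin{equation}\label{fit}
u(t,\cdot)\in C^1(0,\infty)\qquad\text{for all }t<T.
\end{equation}
Lemma \ref{lem:basic} and Proposition \ref{prop:cont} verify these hypotheses. Hence $b$ is the optimal dividend barrier in all that follows, including the counterexamples.

\section{The Main Results}\label{sec:main}

For $t<T$ the function $w(t,\cdot)$ decreases strictly from $1$ to $0$ on $[0,b(t)]$. Let $\xi(t,\cdot):[0,1]\to[0,b(t)]$ be its inverse, and let $\xi(T,\cdot):=0$. Thus $\xi(t,\theta)$ is the surplus at which the marginal value $V_x$ equals $(1+k\theta)f(t)$, and $\xi(t,0)=b(t)$.

\begin{theorem}\label{thm:criterion}
Fix $T$, $\sigma$, $\eta$, a drift $\mu\ge0$, and a nondecreasing rate $r$. The following are equivalent.
\begin{itemize}
\item[(a)] The function $r^{-1/2}$ is concave on $[0,T]$.
\item[(b)] For every $\kappa>\eta$, the barrier $b$ is concave on $[0,T]$.
\item[(c)] For every $\kappa>\eta$ and $\theta\in[0,1]$, the curve $\xi(\cdot,\theta)$ is concave on $[0,T]$.
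\end{itemize}
If \textup{(a)} fails, then $b$ fails to be concave for all $\kappa$ close enough to $\eta$.
\end{theorem}

When $r$ is constant, $b(t)=B(T-t)$ for a function $B:[0,\infty)\to[0,\infty)$ that does not depend on $T$. In this case no condition on the drift is needed. Recall that $b_\infty$ is the barrier of the infinite-horizon problem.

\begin{theorem}\label{thm:constant}
Let $r$ be constant and $\mu\in\R$. Then $B$ is strictly increasing and strictly concave. Moreover, there are constants $c,C>0$, depending on $\mu,\sigma,r,k$, such that
\begin{equation}\label{rate}
c\,e^{-\lambda\tau}\le b_\infty-B(\tau)\le C e^{-\lambda\tau}\quad\text{for all }\tau\ge0,
\qquad\text{where}\quad
\lambda:=r+\frac{\mu^2}{2\sigma^2}+\frac{\sigma^2\pi^2}{2b_\infty^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:param}
Let $r$ be constant and fix $\mu\ge0$. If any one of $\sigma^2$, $1/r$, $k$ is held fixed, then $B(\tau)$ is jointly concave in $\tau>0$ and the other two. For no $\tau>0$ is $B(\tau)$ jointly concave in $(\sigma^2,1/r,k)$.
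\end{theorem}

The last theorem shows what can happen outside these classes.

\begin{theorem}\label{thm:examples}
\begin{itemize}
\item[(i)] Let $\mu\in\R$ and let $\bar b:[0,T]\to(0,\infty)$ be continuous. Take $r=\bar b^{-2}$ and $\sigma=k^{-1/2}$. Then $b\to\bar b$ locally uniformly on $[0,T)$ as $k\downarrow0$.
\item[(ii)] Let $\mu<0$ and suppose that $1/r$ is not concave. Then $b$ is not concave for some $\sigma$ and $k$. This applies to the increasing rate $r(t)=(T+1-t)^{-2}$.
\item[(iii)] Let $\mu=0$, $\sigma=1$, $\kappa=e\eta$, and take the decreasing rate $r(t)=4(1+t)^{-2}$. Then $b$ is not concave once $T$ is large enough.
\end{itemize}
\end{theorem}

\begin{remark}
For both explicit rates in Theorem \ref{thm:examples}, the function $r^{-1/2}$ is affine. Hence neither the sign of $\mu$ nor the monotonicity of $r$ can be omitted from Theorem \ref{thm:criterion}. We do not characterize concavity for nonconstant rates outside the setting of that theorem. In particular, we do not know whether $b$ is always concave when $1/r$ is increasing and concave.
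\end{remark}

\section{On the Proof of Theorem \ref{thm:criterion}}\label{sec:proof}

\subsection{An Equation for the Level Curves}

The function $\xi$ is continuous on $[0,T]\times[0,1]$. Indeed, let $(t_n,\theta_n)\to(t,\theta)$. By Proposition \ref{prop:cont}, any limit point $x$ of $\xi(t_n,\theta_n)$ lies in $[0,b(t)]$. If $t=T$, this means that $x=0$. If $t<T$, then also $w(t,x)=\theta$. In both cases $x=\xi(t,\theta)$.

On $\CC$, the function $w$ and all its $x$-derivatives are of class $C^1$, and $w_x<0$. By the implicit function theorem, $\xi$ is of class $C^{1,2}$ on $[0,T)\times(0,1)$. Set
\[
q:=-\xi_\theta>0,\qquad v:=-\xi_t,\qquad \ell(t,\theta):=\frac{\sigma}{\sqrt{r(t)(\theta+1/k)}} .
\]
Differentiating $w(t,\xi(t,\theta))=\theta$ gives
\begin{equation}\label{inverse}
w_t=-\frac vq,\qquad w_x=-\frac1q,\qquad w_{xx}=\frac{\xi_{\theta\theta}}{q^3}.
\end{equation}
Equation \eqref{pde} therefore becomes
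\begin{equation}\label{level}
\frac12\,\xi_{\theta\theta}=(v+\mu)\frac{q^2}{\sigma^2}+\frac{q^3}{\ell^2}.
\end{equation}
If $r$ is nondecreasing, then $v\ge0$ by Lemma \ref{lem:basic}-(i).

\subsection{A Lower Bound of Brunn--Minkowski Type}\label{sec:BM}

We consider three problems with the same drift. Their remaining data are $(T,\sigma,k,r)$ and $(T_i,\sigma_i,k_i,r_i)$, $i=0,1$. Objects belonging to the last two problems carry the index $i$.

\begin{proposition}\label{prop:BM}
Let $\mu\ge0$, let $r_0$ and $r_1$ be nondecreasing, and let $\alpha_0,\alpha_1>0$ satisfy $\alpha_0+\alpha_1=1$. Assume that
\[
T=\sum_i\alpha_iT_i,\qquad \sigma^2=\sum_i\alpha_i\sigma_i^2,\qquad
\ell\Big(\sum_i\alpha_it_i,\theta\Big)\ge\sum_i\alpha_i\ell_i(t_i,\theta)
\]
for all $t_i\in[0,T_i]$ and $\theta\in[0,1]$. Then, for all such $t_i$ and $\theta$,
\begin{equation}\label{BM}
\xi\Big(\sum_i\alpha_it_i,\theta\Big)\ge\sum_i\alpha_i\xi_i(t_i,\theta).
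\end{equation}
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. For $(t_0,t_1,\theta)\in[0,T_0]\times[0,T_1]\times[0,1]$ put
\[
\bar t:=\sum_i\alpha_it_i,\qquad \bar x:=\sum_i\alpha_i\xi_i(t_i,\theta)-\varepsilon,\qquad
\Phi(t_0,t_1,\theta):=\theta-w(\bar t,\bar x).
\]
It suffices to prove that $\Phi\le0$. Indeed, this gives $\xi(\bar t,\theta)\ge\bar x$ for $\theta>0$, and \eqref{BM} follows by letting $\varepsilon\downarrow0$ and using the continuity of the level curves at $\theta=0$.

\smallskip
\textbf{Step 1.} If $\bar t=T$, then $t_i=T_i$ for both $i$, and $\bar x=-\varepsilon$. Thus $(\bar t,\bar x)$ is never the corner $(T,0)$, and $\Phi$ is continuous. Suppose that its maximum $M$ is positive, and from now on let $(t_0,t_1,\theta)$ be a maximizer.

Then $\theta>0$ and $w(\bar t,\bar x)<1$, so that $\bar x>0$. Since $\xi_i(\cdot,1)=0$ and $\xi_i(T_i,\cdot)=0$, it follows that $\theta<1$ and that the set $J:=\{i:t_i<T_i\}$ is not empty. In particular, $\bar t<T$.

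\smallskip
\textbf{Step 2.} For $i\in J$ evaluate $q_i$ and $v_i$ at $(t_i,\theta)$. For $i\notin J$ put $q_i:=0$. Choose $j\in J$ for which $v_j$ is smallest, and write
\[
\bar v:=v_j\ge0,\qquad \bar q:=\sum_i\alpha_iq_i>0 .
\]
We move only the time $t_j$. For small $s\ge0$ and $\theta'$ near $\theta$, let
\[
\Psi(s,\theta'):=\alpha_j\,\xi_j(t_j+s/\alpha_j,\theta')+\alpha_{1-j}\,\xi_{1-j}(t_{1-j},\theta')-\varepsilon .
\]
The second summand vanishes identically if $1-j\notin J$. In either case $\Psi$ is of class $C^{1,2}$, and at $(0,\theta)$ we have $\Psi=\bar x$, $\Psi_s=-\bar v$ and $\Psi_\theta=-\bar q$. At the same point, \eqref{level} and the choice of $j$ give
\begin{equation}\label{convex}
\frac12\Psi_{\theta\theta}
\ge(\bar v+\mu)\sum_i\alpha_i\frac{q_i^2}{\sigma_i^2}+\sum_i\alpha_i\frac{q_i^3}{\ell_i(t_i,\theta)^2}
\ge(\bar v+\mu)\frac{\bar q^2}{\sigma^2}+\frac{\bar q^3}{\ell(\bar t,\theta)^2}.
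\end{equation}
The second inequality uses $\bar v+\mu\ge0$, the hypotheses on $\sigma$ and $\ell$, and the convexity of $(q,a)\mapsto q^2/a$ and $(q,a)\mapsto q^3/a^2$ on $[0,\infty)\times(0,\infty)$.

\smallskip
\textbf{Step 3.} Since $\bar q>0$, the equation $\Psi(s,\varphi(s,x))=x$ defines a $C^{1,2}$ function $\varphi$ for small $s\ge0$ and $x$ near $\bar x$, with $\varphi(0,\bar x)=\theta$. Computing as in \eqref{inverse} and using \eqref{convex}, we find
\begin{equation}\label{sub}
(\varphi_s+\LL\varphi)(0,\bar x)=-\frac{\bar v+\mu}{\bar q}+\frac{\sigma^2\Psi_{\theta\theta}}{2\bar q^3}
\ge\frac{\sigma^2}{\ell(\bar t,\theta)^2}=r(\bar t)\Big(\theta+\frac1k\Big).
\end{equation}

On the other hand, the maximality of $M$ means that $w(\bar t+s,x)\ge\varphi(s,x)-M$, with equality at $(0,\bar x)$. Start $Z$ at $\bar x$, and let $\rho$ be the minimum of a small $\delta>0$ and the exit time from a fixed small interval around $\bar x$. The supermartingale property of $N$ and Dynkin's formula yield
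\[
\E\int_0^\rho\Big[(\varphi_s+\LL\varphi)(s,Z_s)-r(\bar t+s)\Big(w(\bar t+s,Z_s)+\frac1k\Big)\Big]ds\le0 .
\]
Dividing by $\delta$ and letting $\delta\downarrow0$, we obtain
\[
(\varphi_s+\LL\varphi)(0,\bar x)\le r(\bar t)\Big(\theta-M+\frac1k\Big).
\]
Since $r(\bar t)M>0$, this contradicts \eqref{sub}.
\end{proof}

\subsection{Small Injection Costs}

Necessity rests on the following limit, which requires no condition on $\mu$ and no monotonicity of $r$.

\begin{proposition}\label{prop:small}
Fix $\mu$, $r$, $T'<T$ and $\sigma_*>0$. Uniformly in $t\in[0,T']$ and $\sigma\ge\sigma_*$,
\[
\lim_{k\downarrow0}\frac{b(t)}{\sigma\sqrt{k/r(t)}}=1 .
\]
\end{proposition}

\begin{proof}
Let $c>1$. Choose $\delta\in(0,T-T']$ so that $r_+\le c\,r_-$ on every interval $[t,t+\delta]$ with $t\le T'$. Put $\beta_\pm:=c^{\pm1}\sigma\sqrt{k/r(t)}$. Then
\[
\frac{k\sigma^2}{\beta_+^2}=\frac{r(t)}{c^2}\le\frac{r_-}{c},\qquad
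\frac{k\sigma^2}{\beta_-^2}=c^2r(t)\ge c\,r_+ ,
\]
while $k/\beta_\pm$ and $k/\delta$ tend to zero uniformly. For small $k$, Lemma \ref{lem:comp}, with $y=0$ and $\varepsilon=1$ in part (i), gives $\beta_-\le b(t)\le\beta_+$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:criterion}}]
Under (a), each $\ell(\cdot,\theta)$ is concave. Proposition \ref{prop:BM}, applied to three copies of the same problem, then gives (c). Taking $\theta=0$ gives (b).

If (a) fails, then by continuity there are three points of $[0,T)$ at which $r^{-1/2}$ strictly violates the concavity inequality. By Proposition \ref{prop:small}, so does $b/(\sigma\sqrt k)$ for all small $k$.
\end{proof}

\section{The Case Study with a Constant Discount Rate}\label{sec:case}

In this section $r$ is constant. By Lemma \ref{lem:basic}-(i), $w$ and $b$ are nonincreasing in $t$. The first two subsections prove Theorem \ref{thm:constant}.

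\subsection{Strict Concavity for an Arbitrary Drift}

We compare $w$ with its translates. For $h\in(0,T)$ and $a\ge0$ let
\[
d(t,x):=w(t-h,x+a)-w(t,x),\qquad (t,x)\in[h,T]\times[0,\infty).
\]
This function is continuous except at $(T,0)$, and
\begin{equation}\label{signs}
d(t,0)\le0\quad\text{for all }t,\qquad d(T,x)\ge0\quad\text{for all }x>0 .
\end{equation}
Given $t\in[h,T)$ and $x>0$, put $Y_s:=e^{-rs}d(t+s,Z_s)$ for $s\le\zeta$. Because the rate is constant,
\begin{equation}\label{Y}
kY_s=\frac{u(t-h+s,Z_s+a)}{f(t-h)}-\frac{u(t+s,Z_s)}{f(t)} .
\end{equation}
Both terms on the right are supermartingales by Lemma \ref{lem:basic}-(ii).

\begin{lemma}\label{lem:cross}
Let $t_0\in[h,T)$ and $a\ge b(t_0-h)-b(t_0)$. Then $d\le0$ on $[h,t_0]\times[0,\infty)$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Suppose that $d(t,x)>0$ for some $t<T$. As long as $Y_s>0$ we have $w(t-h+s,Z_s+a)>0$, so the first term in \eqref{Y} is a martingale. Hence $Y$, stopped at its first zero or at $\zeta$, is a bounded submartingale. With positive probability it therefore stays positive on all of $[0,\zeta]$. In view of \eqref{signs}, there exists a continuous path $\gamma:[t,T]\to(0,\infty)$ with $\gamma(t)=x$, along which $d>0$.

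Suppose instead that $d(t,x)<0$, with $t<T$ and $x>0$. Now the second term in \eqref{Y} is a martingale as long as $Y_s<0$. The same reasoning and \eqref{signs} give a continuous path from $(t,x)$ to a point $(t',0)$ with $t<t'<T$, along which $d<0$.

\smallskip
\textbf{Step 2.} By continuity in $a$, we may assume that $a>b(t_0-h)-b(t_0)$. Suppose that $d(t,x)>0$ for some $t\le t_0$, and take $\gamma$ as in Step 1. Since $d(t_0,\gamma(t_0))>0$, we have $\gamma(t_0)+a<b(t_0-h)$. We can thus choose $y$ with
\[
\gamma(t_0)<b(t_0-h)-a<y<b(t_0).
\]
Then $d(t_0,y)=-w(t_0,y)<0$. The path from $(t_0,y)$ given by Step 1 starts above $\gamma$ and ends below it. The two paths meet, and at the meeting point $d$ is both positive and negative. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:strict}
The function $B$ is strictly concave and strictly increasing on $[0,\infty)$.
\end{proposition}

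\begin{proof}
Let $2h\le t_0<T$, and apply Lemma \ref{lem:cross} with $a=b(t_0-h)-b(t_0)$ at the point $(t_0-h,b(t_0-h))$. It gives $w(t_0-2h,b(t_0-h)+a)=0$, that is,
\[
b(t_0-2h)+b(t_0)\le2b(t_0-h).
\]
Since $b$ is continuous, it is concave.

Suppose that $b$ is affine, with slope $-\nu\le0$, on some interval. Choose $h>0$ and $t_1<t_0<T$ so that $[t_1-h,t_0]$ lies in this interval, and take $a=\nu h$. By Lemma \ref{lem:cross}, $d\le0$ for $t\le t_0$.

\smallskip
\textbf{Case 1: $\nu>0$.} On $Q:=\{t_1<t<t_0,\ 0<x<b(t)\}$ both $(t,x)$ and $(t-h,x+a)$ belong to $\CC$. Hence $d_t+\LL d-rd=0$ in $Q$. Since $d(t,0)=w(t-h,a)-1<0$, the strong maximum principle gives $d<0$ in $Q$. The side $x=b(t)$ of $Q$ is a line segment on which $d=0$, so Hopf's lemma \cite[Chapter 2]{Fr} gives $d_x(t,b(t)-)>0$ for $t_1<t<t_0$. But $d(t,\cdot)$ vanishes on $[b(t),\infty)$, and it is of class $C^1$ by \eqref{fit}. This is a contradiction.

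\smallskip
\textbf{Case 2: $\nu=0$.} Now $a=0$ and $d\ge0$ everywhere, so $d(t_0,\cdot)=0$. Start from a point $(t_0,x)\in\CC$. By \eqref{Y}, the process $Y$ stopped at $\rho^\star$ is a nonnegative supermartingale starting at zero. Hence it vanishes.

Choose $t_2\in(t_0,T)$ so that $b(s)<b(T-h)\le b(s-h)$ for $s\in[t_2,T)$. Then $d(s,b(s))>0$ for these $s$. Since $b$ is continuous and positive on $[0,T)$, the process leaves $\CC$ through this part of the barrier with positive probability. This is again a contradiction.

\smallskip
As $T$ is arbitrary, $B$ is strictly concave on $[0,\infty)$. Being nondecreasing, it is strictly increasing.
\end{proof}

\subsection{The Distance from the Stationary Barrier}

Let $w_\infty$ be the normalized value of the stopping problem with infinite horizon. It satisfies
\[
\LL w_\infty=r\Big(w_\infty+\frac1k\Big)\ \text{ on }(0,b_\infty),\qquad w_\infty(0)=1,\qquad w_\infty(b_\infty)=w_\infty'(b_\infty)=0 .
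\]
It is positive on $[0,b_\infty)$ and zero beyond, and one has $w\le w_\infty$ and $B\le b_\infty$ (see \cite{Fe} and \cite[Section 5]{FS}). Since $w_\infty''(b_\infty-)=2r/(k\sigma^2)>0$,
\begin{equation}\label{quad}
c(b_\infty-x)^2\le w_\infty(x)\le C(b_\infty-x)^2,\qquad 0\le x\le b_\infty .
\end{equation}
In this subsection $c$ and $C$ denote positive constants that depend only on $\mu,\sigma,r,k$ and may change from line to line.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:constant}}]
In view of Proposition \ref{prop:strict}, only \eqref{rate} remains to be proved. Put
\[
g(\tau):=b_\infty-B(\tau),\qquad \Delta(\tau,x):=w_\infty(x)-w(T-\tau,x)\in[0,1],
\]
where $T\ge\tau$ is arbitrary. The function $g$ is continuous, and it is positive because $B$ is strictly increasing. It is therefore enough to consider large $\tau$.

\smallskip
\textbf{Step 1: the upper bound.} Let $\rho$ be the exit time of $Z$ from $(0,b_\infty)$. Up to $\rho\wedge\tau$, the process $e^{-rs}(1+kw_\infty(Z_s))$ is a martingale. By Lemma \ref{lem:basic}-(ii), $e^{-rs}\Delta(\tau-s,Z_s)$ is then a submartingale. As $\Delta$ vanishes at $x=0$ and at $x=b_\infty$,
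\[
\Delta(\tau,x)\le e^{-r\tau}\PP(\rho>\tau)\le Ce^{-\lambda\tau}(b_\infty-x),\qquad\tau\ge1 .
\]
The last inequality follows from the sine series for $\PP(\rho>\tau)$ and the estimate $|\sin(n\pi x/b_\infty)|\le n\pi(b_\infty-x)/b_\infty$. At $x=B(\tau)$ we have $\Delta=w_\infty\ge c\,g(\tau)^2$ by \eqref{quad}. Hence $g(\tau)\le Ce^{-\lambda\tau}$.

\smallskip
\textbf{Step 2: a subsolution.} Let $\varepsilon\in(0,1/2)$. By one-sided mollification of $B$, we obtain a smooth, concave, nondecreasing function $\beta$ on $[1,\infty)$ with $B(\tau-\varepsilon)\le\beta(\tau)\le B(\tau)$. Concavity of $B$ gives $0\le\beta'\le2b_\infty$. Following the classical change of variables for a moving interval, define for $0\le x\le\beta(\tau)$
\[
\psi(\tau,x):=\exp\Big(-\int_1^\tau p(s)\,ds-\frac{\mu x}{\sigma^2}-\frac{\beta'(\tau)x^2}{2\sigma^2\beta(\tau)}\Big)\sin\frac{\pi x}{\beta(\tau)},
\]
where
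\[
p:=r+\frac{\mu^2}{2\sigma^2}+\frac{\sigma^2\pi^2}{2\beta^2}+\frac{\beta'}{2\beta}-\frac{\beta\beta''}{2\sigma^2}.
\]
On differentiating, the cosine terms cancel and we find
\[
\psi_\tau-\LL\psi+r\psi=\frac{\beta''(\beta^2-x^2)}{2\sigma^2\beta}\,\psi\le0 .
\]
Furthermore, $\int_1^\tau(p-\lambda)\,ds\le C$, uniformly in $\tau$ and $\varepsilon$. Indeed, Step 1 gives $\beta(s)^{-2}-b_\infty^{-2}\le Ce^{-\lambda s}$, while
\[
\int_1^\infty\frac{\beta'}{\beta}\,ds\le\log\frac{b_\infty}{B(1/2)},\qquad
\int_1^\infty(-\beta\beta'')\,ds\le b_\infty\beta'(1)\le2b_\infty^2 .
\]

\smallskip
\textbf{Step 3: the lower bound.} In $\{0<x<B(\tau)\}$ we have $\Delta_\tau-\LL\Delta+r\Delta=0$, and $\Delta(\tau,B(\tau))>0$ for $\tau>0$. The strong maximum principle and Hopf's lemma at $x=0$ give $\Delta(1,x)\ge cx$ on $[0,B(1)]$. Also, $\psi(1,x)\le Cx$, and $\psi$ vanishes at $x=0$ and at $x=\beta(\tau)$. By the maximum principle, $\Delta\ge c\psi$ on $\{\tau\ge1,\ 0\le x\le\beta(\tau)\}$. Letting $\varepsilon\downarrow0$, we obtain
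\[
\Delta(\tau,x)\ge c\,e^{-\lambda\tau}\sin\frac{\pi x}{B(\tau)},\qquad\tau\ge1,\quad 0\le x\le B(\tau).
\]
For large $\tau$ we have $g(\tau)\le B(\tau)/2$. Taking $x=B(\tau)-g(\tau)$ and using $\Delta\le w_\infty$ and \eqref{quad}, we get $c\,e^{-\lambda\tau}g(\tau)\le Cg(\tau)^2$. Since $g(\tau)>0$, the lower bound follows.
\end{proof}

\subsection{Second-Order Comparative Statics}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:param}}]
For a constant rate,
\[
\ell=\Big(\sigma^2\cdot\frac1r\cdot\frac{k}{1+\theta k}\Big)^{1/2}.
\]
The three factors are positive concave functions of $\sigma^2$, $1/r$ and $k$, respectively. If one of them is fixed, then $\ell$ is a multiple of the geometric mean of the other two. It is therefore jointly concave in the two remaining parameters. Proposition \ref{prop:BM} thus applies to any two parameter sets and their convex combination. Taking $t_0=t_1=0$ and $\theta=0$ in \eqref{BM} proves the first claim.

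For the second claim, consider the segment $\sigma^2=1/r=a$, $k=\varepsilon a$, with $a\in[1,3]$. By Proposition \ref{prop:small}, $B(\tau)/\sqrt\varepsilon\to a^{3/2}$ as $\varepsilon\downarrow0$. The limit is strictly convex in $a$, so $B(\tau)$ is not concave on this segment when $\varepsilon$ is small.
\end{proof}

\section{The Counterexamples}\label{sec:examples}

Define the continuous function
\[
H(t):=\max\big\{s\in[0,T-t]:R(t+s)-R(t)\le\log(1+k)\big\}.
\]
The payoff in \eqref{u} is at most $(1+k)f(t)$, and it can exceed $f(t)$ only if $S(x)\le H(t)$. Hence
\begin{equation}\label{H}
w(t,x)\le\PP(S(x)\le H(t)).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:examples}}]
(i) Here $\sigma\sqrt{k/r}=\bar b$, and $\sigma\ge1$ for $k\le1$. The claim follows from Proposition \ref{prop:small}.

\smallskip
(ii) We first show that, for fixed $k$ and $t<T$,
\begin{equation}\label{det}
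\lim_{\sigma\downarrow0}b(t)=|\mu|H(t).
\end{equation}
As $\sigma\downarrow0$, we have $S(x)\to x/|\mu|$ in probability. If $0<x<|\mu|H(t)$, the right-hand side of \eqref{never} tends to $(1+k)e^{R(t)-R(t+x/|\mu|)}>1$. Thus $b(t)>x$ for small $\sigma$.

If $y>|\mu|H(t)$, choose $\delta\in(0,T-t]$ so that $\max_{[t,t+\delta]}H<y/|\mu|$. By \eqref{H}, $w\to0$ uniformly on $[t,t+\delta]\times[y,\infty)$. For any $\beta>0$, Lemma \ref{lem:comp}-(i) then gives $b(t)\le y+\beta$ for small $\sigma$. This proves \eqref{det}.

Next, $H(t)/\log(1+k)\to1/r(t)$ as $k\downarrow0$, for every $t<T$. Pointwise limits preserve concavity. If $b$ were concave for all $\sigma$ and $k$, then $1/r$ would be concave on $[0,T)$, and by continuity on $[0,T]$.

\smallskip
(iii) Let $T>11$. We have $\log(1+k)=1$ and $R(t)=4-4/(1+t)$. Since $R(11)-R(2)=1$, it follows that $H\le10$ on $[1,2]$. By \eqref{H},
\[
w\le\PP(S(y)\le10)\quad\text{on }[1,2]\times[y,\infty).
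\]
For a large enough $y$, independent of $T$, Lemma \ref{lem:comp}-(i) with $\delta=\beta=1$ gives $b(1)\le y+1$.

On the other hand, $R(T)-R(4)<4/5$. By \eqref{never} and the recurrence of Brownian motion, for every $x>0$,
\[
1+kw(4,x)\ge e^{1/5}\,\PP(S(x)\le T-4)\longrightarrow e^{1/5}>1\qquad\text{as }T\to\infty .
\]
Hence $b(4)\to\infty$. Concavity would require $b(1)\ge b(4)/4$, which fails for large $T$.
\end{proof}

\appendix
\section{Proofs of the Preliminary Results}

\subsection{Proof of Lemma \ref{lem:basic}}

(i) Let $G(t,x)$ be the expected payoff of the rule $\rho=T-t$. For fixed $x\ge0$, the map $S(\cdot)$ is a.s.\ continuous at $x$, and for $x>0$ the law of $S(x)$ has no finite atom. Hence $G$ is bounded and continuous except at $(T,0)$. At any stopping time one may choose between stopping and waiting until $\zeta$, so
\[
u(t,x)=\sup_\rho\E\big[(f\vee G)(t+\rho\wedge\zeta,Z_{\rho\wedge\zeta})\big].
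\]
Let $(t_n,x_n)\to(t,x)\ne(T,0)$. The stopped space-time paths converge uniformly a.s., and the limiting path a.s.\ avoids $(T,0)$. The rewards in the last display therefore converge a.s., boundedly and uniformly in time. Hence $u(t_n,x_n)\to u(t,x)$.

For a fixed $\rho$, the payoff in \eqref{u} is pathwise nonincreasing in $x$, because $m$ is decreasing and $m>f$. If $r$ is nondecreasing and $t<t'$, then every rule admissible at $t'$ is admissible at $t$, and $R(t+s)-R(t)\le R(t'+s)-R(t')$. Hence $u(t,x)/f(t)\ge u(t',x)/f(t')$.

(ii) The reward process in \eqref{u} is bounded and right-continuous, and its only jump is upward. By the Markov property, its Snell envelope is $u(t+s\wedge\zeta,Z_{s\wedge\zeta})$. The envelope is a supermartingale, and a martingale until it first meets the reward (see \cite{KQ} and \cite[Chapter I]{PS}). That time is $\rho^\star$, and the paths are continuous by (i). Integration by parts gives $dN_s=du(t+s,Z_s)/(kf(t+s))$, which proves the claims for $N$.

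(iii) Extend $r$ by $r(0)$ to negative times. This leaves $u$ unchanged on $[0,T]$ and makes $t=0$ an interior time. By (i), (ii) and the solvability of the Dirichlet problem on rectangles, $u$ is a smooth solution of $u_t+\LL u=0$ in $\CC$. This is equivalent to \eqref{pde}. The function $u_x\le0$ solves the same equation as $u$. If it vanished at a point $(t,x)\in\CC$, the strong maximum principle would give $w(t,\cdot)=1$ on $(0,b(t))$, contrary to \eqref{trivial}. \qed

\subsection{Proof of Lemma \ref{lem:comp}}

(i) For $x\ge y$ let
\[
\psi(s,x):=\varepsilon\Big(\frac{((y+\beta-x)^+)^2}{\beta^2}+\frac s\delta\Big).
\]
This function is of class $C^1$ and piecewise $C^2$, and $\psi_s+\LL\psi\le r_-/k$. Start $Z$ at $y+\beta$, and let $\rho$ be the minimum of $\rho^\star$, $\delta$ and the hitting time of $y$. Then $w(t+\rho,Z_\rho)\le\psi(\rho,Z_\rho)$. The martingale property of $N$ and It\^o's formula give
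\[
w(t,y+\beta)\le\E[\psi(\rho,Z_\rho)]-\frac{r_-}{k}\E[\rho]\le\psi(0,y+\beta)=0 .
\]

(ii) For $0\le x\le\beta$ let $\psi(s,x):=(\beta-x)^2/\beta^2-s/\delta$, so that $\psi_s+\LL\psi\ge r_+(1+1/k)$. Start $Z$ at $x\in(0,\beta)$, and let $\rho$ be the minimum of $\delta$ and the exit time from $(0,\beta)$. Then $w(t+\rho,Z_\rho)\ge\psi(\rho,Z_\rho)$. The supermartingale property of $N$ gives
\[
w(t,x)\ge\E[\psi(\rho,Z_\rho)]-r_+\Big(1+\frac1k\Big)\E[\rho]\ge\psi(0,x)>0 .
\]
Hence $b(t)\ge\beta$. \qed

\subsection{Proof of Proposition \ref{prop:cont}}

Results of this kind are known for related problems: see \cite{CCCS} and \cite[Theorem 8.2]{EJ} for continuity, and \cite{BBRS} for the behaviour at the horizon. We give a direct proof.

Put $\Lambda(\delta):=\sigma\sqrt{2\delta\log(1/\delta)}$. Since $|\mu|\delta=o(\Lambda(\delta))$, the reflection principle gives, for each fixed $c>0$,
\begin{equation}\label{tail}
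\PP\big(S(c\Lambda(\delta))\le\delta\big)=\delta^{c^2+o(1)}\qquad\text{as }\delta\downarrow0 .
\end{equation}

Let $t\le s\le t+\delta\le T$ and $x>b(t+\delta)$. Start from $(s,x)$ and stop $N$ at $\rho^\star\wedge(t+\delta-s)$. At that time $w$ vanishes unless $Z$ has reached the level $b(t+\delta)$. Thus
\[
w(s,x)\le\PP\big(S(x-b(t+\delta))\le\delta\big).
\]
For $c>1$, the quantity in \eqref{tail} is $o(\delta)$. Lemma \ref{lem:comp}-(i), with $y=b(t+\delta)+c\Lambda(\delta)$ and $\beta=\sqrt\delta$, then gives
\begin{equation}\label{modulus}
b(t)\le b(t+\delta)+c\Lambda(\delta)+\sqrt\delta
\end{equation}
for all small $\delta$, uniformly in $t\in[0,T-\delta]$. Iterating from $b(T)=0$ shows that $b$ is bounded. Taking $t=T-\delta$ gives the upper half of the asymptotic formula. For $c<1$, \eqref{never} and \eqref{tail} yield
\[
1+kw(T-\delta,c\Lambda(\delta))\ge e^{-\delta\max r}\big(1+k\delta^{c^2+o(1)}\big)>1
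\]
for small $\delta$, which is the lower half.

Since $w$ is continuous and $w(t,0)=1$, the function $b$ is positive and lower semicontinuous on $[0,T)$. Together with \eqref{modulus}, this shows that $b$ is left-continuous. Inequality \eqref{modulus} also gives $\limsup_{s\downarrow t}b(s)\le\liminf_{s\downarrow t}b(s)$. Hence $b(t+)$ exists, and $b(t+)\ge b(t)$.

Suppose that $b(t)<y<b(t+)$. Then $(t,t+\delta)\times(0,y)\subset\CC$ for some $\delta>0$, and $u$ is a bounded solution of $u_t+\LL u=0$ in this rectangle. The interior estimates for this backward equation involve only later times, so they hold uniformly down to time $t$. Consequently, $u(t,\cdot)$ is real analytic on $(0,y)$. As $w(t,\cdot)$ vanishes on $(b(t),y)$, it vanishes on $(0,y)$. This contradicts $w(t,0+)=1$. \qed

\begin{thebibliography}{99}

\bibitem{BBRS} G.~Barles, J.~Burdeau, M.~Romano, N.~Samsoen (1995). Critical stock price near expiration. \emph{Math.\ Finance} 5.

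\bibitem{Bo} C.~Borell (1982). Brownian motion in a convex ring and quasi-concavity. \emph{Comm.\ Math.\ Phys.} 86.

\bibitem{CCJZ} X.~Chen, J.~Chadam, L.~Jiang, W.~Zheng (2008). Convexity of the exercise boundary of the American put option on a zero dividend asset. \emph{Math.\ Finance} 18.

\bibitem{CCCS} X.~Chen, L.~Cheng, J.~Chadam, D.~Saunders (2011). Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. \emph{Ann.\ Appl.\ Probab.} 21.

\bibitem{CS} A.~Colesanti, P.~Salani (2003). Quasi-concave envelope of a function and convexity of level sets of solutions to elliptic equations. \emph{Math.\ Nachr.} 258.

\bibitem{DE} T.~De Angelis, E.~Ekstr\"om (2017). The dividend problem with a finite horizon. \emph{Ann.\ Appl.\ Probab.} 27.

\bibitem{dF} B.~de Finetti (1957). Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Trans.\ XVth Int.\ Congress of Actuaries} 2.

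\bibitem{DK} J.I.~D\'iaz, B.~Kawohl (1993). On convexity and starshapedness of level sets for some nonlinear elliptic and parabolic problems on convex rings. \emph{J.\ Math.\ Anal.\ Appl.} 177.

\bibitem{DW} D.C.M.~Dickson, H.R.~Waters (2004). Some optimal dividends problems. \emph{ASTIN Bull.} 34.

\bibitem{Ek} E.~Ekstr\"om (2004). Convexity of the optimal stopping boundary for the American put option. \emph{J.\ Math.\ Anal.\ Appl.} 299.

\bibitem{EJ} E.~Ekstr\"om, S.~Janson (2016). The inverse first-passage problem and optimal stopping. \emph{Ann.\ Appl.\ Probab.} 26. arXiv:1508.07827.

\bibitem{Fe} G.~Ferrari (2019). On a class of singular stochastic control problems for reflected diffusions. \emph{J.\ Math.\ Anal.\ Appl.} 473. arXiv:1711.03741.

\bibitem{FS} G.~Ferrari, P.~Schuhmann (2019). An optimal dividend problem with capital injections over a finite horizon. \emph{SIAM J.\ Control Optim.} 57. Numbering as in arXiv:1804.04870.

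\bibitem{Fr} A.~Friedman (1964). \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.

\bibitem{FJ} A.~Friedman, R.~Jensen (1977). Convexity of the free boundary in the Stefan problem and in the dam problem. \emph{Arch.\ Rational Mech.\ Anal.} 67.

\bibitem{Gr} P.~Grandits (2014). Existence and asymptotic behavior of an optimal barrier for an optimal consumption problem in a Brownian model with absorption and finite time horizon. \emph{Appl.\ Math.\ Optim.} 69.

\bibitem{IS} K.~Ishige, P.~Salani (2010). Parabolic quasi-concavity for solutions to parabolic problems in convex rings. \emph{Math.\ Nachr.} 283.

\bibitem{KQ} M.~Kobylanski, M.-C.~Quenez (2012). Optimal stopping time problem in a general framework. \emph{Electron.\ J.\ Probab.} 17.

\bibitem{KPP} A.~Kolmogorov, I.~Petrovskii, N.~Piskunov (1937). \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique. \emph{Bull.\ Univ.\ Moscou, S\'er.\ A} 1.

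\bibitem{LZ} A.~L{\o}kka, M.~Zervos (2008). Optimal dividend and issuance of equity policies in the presence of proportional costs. \emph{Insurance Math.\ Econom.} 42.

\bibitem{McK} H.P.~McKean (1975). Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov. \emph{Comm.\ Pure Appl.\ Math.} 28.

\bibitem{PS} G.~Peskir, A.~Shiryaev (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.

\bibitem{SLG} S.E.~Shreve, J.P.~Lehoczky, D.P.~Gaver (1984). Optimal consumption for general diffusions with absorbing and reflecting barriers. \emph{SIAM J.\ Control Optim.} 22.

\bibitem{XXZ} R.~Xu, Z.Q.~Xu, X.~Zhang (2026). Optimal dividends and proactive capital injection over a finite horizon. arXiv:2610.29085.

\end{thebibliography}

\end{document}
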